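# Cyclic Belief Propagation and Exact Point Pattern Matching: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

McAuley, Caetano and Barbosa [1] match a planar template to a scene by running belief propagation around a cycle of triangles. Their main theorem says that the resulting match is exact whenever the scene contains an isometric copy of the template. Their proof combines a rigidity argument, a reduction to a pairwise model, and the theory of belief propagation on a single loop. We replace all three by one observation: every message attains its maximum at the true match, at every iteration. This proves the theorem for every template and scene on which the algorithm's output is unambiguous. We also settle the case of ties, which the original statement leaves unspecified. For almost every template, any consistent way of breaking ties is correct, and one explicit way is correct for all templates. Some such qualification is necessary: an eight-point example shows that the graph of [1] need not be globally rigid in general position, and that no tie-breaking rule based only on the potentials can always succeed.

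## 1 Introduction

In isometric point pattern matching, we look for a congruent copy of a small point set, the *template*, inside a larger one, the *scene*. Caetano et al. [2] treated this as maximum a posteriori (MAP) inference in a sparse graphical model. Their graph is *globally rigid*, meaning that its edge lengths determine all other distances. For $n$ template points and $m$ scene points, inference costs $O(nm^4)$.

McAuley, Caetano and Barbosa [1] reduced the cost to $O(nm^3)$ per iteration by using the square of a cycle. They reach their optimality theorem (Theorem 8; numbering refers to the arXiv version) in four steps. They argue that the graph is globally rigid when no three points are collinear. They then build a pairwise model on triples, compare its messages with the original ones, and appeal to results of Weiss [3] and Ihler et al. [4]. Later work [5, 6] obtained faster algorithms by changing the model.

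Parts of this route can be replaced by other published results. For *generic* points, global rigidity of the square of a cycle was shown by Anderson et al. [7]. It also follows from the characterization of Connelly [8] and Jackson and Jordán [9], whose proof has since been shortened [10]. On the inference side, the single-loop guarantee assumes that beliefs are not tied; see Cohen et al. [11].

Here we prove the theorem without using any of these results. When there are no ties, the whole proof is a one-step induction with no geometry. Its closest predecessor is the observation of Dechter and Mateescu [12] that belief propagation, like arc consistency, never eliminates a solution of a constraint problem. We use the same idea for maximal beliefs in place of nonzero ones.

Geometry is needed only for ties, and there a telescoping product suffices. This is a version of the familiar argument by signed angle sums, used for wheel graphs and in Kawasaki's condition for flat folding. We claim neither idea as new. Our contribution is to show that they give the theorem directly, and to identify a reading of its statement that is false.

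## 2 Background

We identify the plane with $\mathbb C$. The template $\mathcal T$ consists of $n\ge3$ distinct points $p_1,\dots,p_n$, listed in any order, with indices taken modulo $n$. The graph $G$ of [1] joins each $i$ to $i+1$ and $i+2$. The scene $\mathcal S$ is a set of $m$ points, and an *assignment* is a tuple $x\in\mathcal S^n$.

A tuple $x$ is *edge-preserving* if $|x_j-x_k|=|p_j-p_k|$ for all edges $jk$ of $G$. It is *exact* if this holds for all pairs $j,k$. Writing $D$ for the matrix of pairwise distances, exactness means
$$\|D(\mathcal T)-D(x(\mathcal T))\|_2^2=0.$$
An *isometric instance* of $\mathcal T$ in $\mathcal S$ is an assignment $z$ with $z_i=g(p_i)$ for some isometry $g$ of the plane.

Each edge $jk$ has the potential $f(|p_j-p_k|-|x_j-x_k|)$, where $f$ takes values in $[0,1]$ and $f(t)=1$ exactly when $t=0$. The proof in [1] uses the indicator of $\{0\}$; a Gaussian also qualifies. Each edge is allotted to one or more of the cliques $U_i=\{i-1,i,i+1\}$ containing it, and $\Psi_i$ is the product of the potentials allotted to $U_i$. A *MAP assignment* maximizes $\prod_i\Psi_i$. Our proof uses only that
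$$0\le\Psi_i\le1,\qquad x\text{ is edge-preserving}\iff\Psi_i(x)=1\text{ for all }i.\tag{1}$$
This remains true for the potentials $1/d+(1-1/d)\Psi_i$, with $d>1$, used in the experiments of [1].

Max-product belief propagation keeps a message $\mu_{i\to i\pm1}$, a function of the variables in $U_i\cap U_{i\pm1}$, for each $i$ and each direction. Messages start at the constant $1$ and are updated, in any order or in parallel, by
$$\mu_{i\to i\pm1}\ \leftarrow\ \max_{U_i\setminus U_{i\pm1}}\ \Psi_i\,\mu_{i\mp1\to i}.\tag{2}$$
The *belief* of $U_i$ is
$$b_i=\Psi_i\,\mu_{i-1\to i}\,\mu_{i+1\to i}.\tag{3}$$
Normalizing the messages would only rescale the beliefs, so we omit it.

To read off a match, we take for each $j$ a clique $U_i$ containing $j$. The *candidates* for $x^*_j$ are the values that $x_j$ takes at the maximizers of $b_i$. If each variable has only one candidate, these form the output $x^*$. Otherwise there is a *tie*, and a choice must be made.

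An assignment is *consistent* if it maximizes all the beliefs at once. Each of its entries is then a candidate. We will see that, in the noiseless case, the output is a MAP assignment exactly when it is consistent.

## 3 A Shorter Proof

We begin with the geometry, which is used only for ties. A reader interested in the tie-free case needs just Proposition 4 and part (a) of Theorem 5.

For a tuple $x$ whose cyclically consecutive points are distinct, put
$$r_i(x)=\frac{x_{i+1}-x_i}{x_i-x_{i-1}},\qquad\text{so that}\qquad\prod_{i=1}^n r_i(x)=1.\tag{4}$$
Write $r_i=r_i(p)$. The argument of $r_i$ is the angle through which the template polygon turns at $p_i$.

**Definition 1.** A tuple $x$ is *unfolded* if $r_i(x)=r_i$ for all $i$, or $r_i(x)=\overline{r_i}$ for all $i$. The template is *nondegenerate* if $\prod_{i\in F}r_i\notin\mathbb R$ for every nonempty proper subset $F$ of $\{1,\dots,n\}$.

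Thus nondegeneracy says that no nonempty proper subset of the turning angles sums to a multiple of $\pi$.

**Lemma 2.** *Outside a set of Lebesgue measure zero, every template is nondegenerate in every ordering.*

*Proof.* There are finitely many orderings and sets $F$, so fix one of each. Put $e_i=p_{i+1}-p_i$ and $Q=\prod_{i\in F}e_i\overline{e_{i-1}}$. Then $\prod_{i\in F}r_i$ is real exactly when the real polynomial $\operatorname{Im}Q$ vanishes. It suffices to show that this polynomial is not identically zero.

Choose $k\in F$ with $k+1\notin F$. The factor $e_k$ occurs once in $Q$, and $\overline{e_k}$ does not occur. Set $p_{k+1}=p_k+\varepsilon w$, keeping the other points fixed and distinct. As $\varepsilon\downarrow0$, we have $Q/\varepsilon\to Cw$, where $C\ne0$ does not depend on $w$. Choose $w$ so that $Cw$ is not real. ∎

**Proposition 3.** *Let $x$ be edge-preserving. If $x$ is unfolded, it is exact. If the template is nondegenerate, then $x$ is unfolded.*

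*Proof.* If $r_i(x)=r_i$ for all $i$, then $(x_{i+1}-x_i)/(p_{i+1}-p_i)$ is a constant $\omega$, and $|\omega|=1$. Hence $x_i=\omega p_i+c$ for a constant $c$. In the conjugate case we likewise get $x_i=\omega\overline{p_i}+c$. Either way, $x$ is exact.

For the second claim, note that the edge lengths determine both $|r_i(x)|$ and
$$|1+r_i(x)|=\frac{|x_{i+1}-x_{i-1}|}{|x_i-x_{i-1}|}.$$
They therefore determine the real part of $r_i(x)$, so $r_i(x)\in\{r_i,\overline{r_i}\}$. Let $F=\{i:r_i(x)\ne r_i\}$. Comparing (4) for $x$ and for $p$ gives
$$\prod_{i\in F}\overline{r_i}=\prod_{i\in F}r_i.$$
This product is real, so nondegeneracy forces $F$ to be empty or to contain every index. ∎

We now turn to the messages.

**Proposition 4.** *Suppose that an edge-preserving assignment exists. Then the messages converge. At every stage, and in the limit, the consistent assignments, the MAP assignments and the edge-preserving assignments coincide.*

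*Proof.* Let $z$ be any edge-preserving assignment. We claim that

$$\text{every message takes values in }[0,1]\text{ and equals }1\text{ at }z.\tag{5}$$

This holds initially. An update (2) preserves it, because every term of the maximum lies in $[0,1]$ and the term given by $z$ is $1\cdot1$.

The first update of a message cannot increase it. Each later update applies the same monotone operation to an input which, by induction, has not increased. So the messages are nonincreasing and converge, and their limits also satisfy (5).

By (1), (3) and (5), we have $b_i\le\Psi_i\le1$ and $b_i(z)=1$. Hence $z$ is consistent. Conversely, a consistent $x$ has $1=b_i(x)\le\Psi_i(x)\le1$ for all $i$, so it is edge-preserving. Finally, (1) shows that $\prod_i\Psi_i$ attains its maximum, $1$, exactly at the edge-preserving assignments. ∎

The main theorem follows.

**Theorem 5.** *Suppose that $\mathcal S$ contains an isometric instance of $\mathcal T$. Form $G$ from any ordering of $\mathcal T$, and run belief propagation for any number of iterations, or to its limit. In each of the following cases, the output $x^*$ is a MAP assignment and*
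$$\|D(\mathcal T)-D(x^*(\mathcal T))\|_2^2=0.$$

*(a) There are no ties. The template is arbitrary.*

*(b) Ties are broken by choosing any consistent assignment (equivalently, any MAP assignment). The template is nondegenerate, as almost every template is.*

*(c) Ties are broken by choosing an unfolded consistent assignment. The template is arbitrary. Such a choice always exists and can be found in $O(nm^3)$ arithmetic operations.*

*Proof.* Let $z$ be an isometric instance. By Proposition 4, it is consistent and MAP.

(a) Each $z_j$ is a candidate for $x_j^*$, and there is no other. Hence $x^*=z$.

(b), (c) By Proposition 4, $x^*$ is MAP and edge-preserving. By Proposition 3, it is exact.

It remains to make the choice in (c). For each ordered pair of scene points at distance $|p_1-p_2|$, take the two isometries that carry $(p_1,p_2)$ to that pair. Test, in $O(nm)$ operations each, whether they carry $\mathcal T$ into $\mathcal S$. There are at most $2m^2$ trials, and the one corresponding to $z$ succeeds. Every isometry has the form $w\mapsto\omega w+c$ or $w\mapsto\omega\overline w+c$. Any successful trial therefore gives an unfolded, edge-preserving assignment, which is consistent by Proposition 4. ∎

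The search in (c) is the classical alignment method [13], and it makes no use of the messages. Its role is to complete the algorithm on every noiseless input, within the cost of one iteration.

## 4 Examples

Three examples explain the cases of Theorem 5.

**Random scenes have no ties.** Suppose that $\mathcal S$ contains an isometric instance $z$ and that its pairwise distances are all different. This holds almost surely for a copy of a uniformly random template with independent uniform clutter. Let each $\Psi_i$ include all three edges of its triangle, as in the experiments of [1]. A maximizer of $b_i$ has $\Psi_i=1$, so $\{x_j,x_k\}=\{z_j,z_k\}$ for each side $jk$ of the triangle. Intersecting two sides gives $x_j=z_j$. Case (a) therefore applies.

**Ties cannot be broken independently.** Suppose that $\mathcal S$ consists of two distant copies of $\mathcal T$. By Proposition 4, both supply candidates for every variable. Taking some points from each copy gives an assignment that is neither MAP nor exact. This is why (b) and (c) require consistency.

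**General position is not enough.** Proposition 5 of [1] asserts that $G$ is globally rigid whenever no three points are collinear. If so, general position could replace nondegeneracy in (b). Both statements are false.

**Proposition 6.** *There are two noncongruent ordered eight-point templates, each with no three points collinear, whose graphs $G$ have the same edge lengths. On a scene containing both, any deterministic algorithm that sees the template only through these edge lengths returns an inexact match for at least one of them.*

*Proof.* Let $p_i=(u_i,4^i)$ and $q_i=(v_i,4^i)$, with first coordinates as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $u_i$ | 0 | 0 | 1 | 1 | 3 | 3 | 2 | 2 |
| $v_i$ | 0 | 0 | 1 | 1 | −1 | −1 | −2 | −2 |

Each template has four vertical columns, $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$. An edge of $G$ lies within a column or joins two columns that are cyclically consecutive in this list. In both templates, the horizontal gaps between consecutive columns are $1,2,1,2$. The heights also agree, so all edge lengths agree. However, the horizontal gap between points $1$ and $5$ is $3$ in $p$ and $1$ in $q$. Thus
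$$|p_1-p_5|\ne|q_1-q_5|.\tag{6}$$

If $p_i,p_j,p_k$ were collinear, with $i<j<k$, we would have
$$(u_j-u_i)(4^k-4^i)=(u_k-u_i)(4^j-4^i).$$
If $u_j=u_i$, this forces $u_k=u_i$, but no column has three points. Otherwise the left side has absolute value greater than $3\cdot4^j$, while the right side has absolute value less than $3\cdot4^j$. The same argument applies to $q$.

Finally, on a scene containing both templates, the algorithm receives the same input for $p$ as for $q$, and returns the same $x^*$. By (6), the distance $|x^*_1-x^*_5|$ is wrong for at least one of them. ∎

The scene can also be put in general position: take $p$ together with $q+t$, where the translation $t$ avoids finitely many lines. For the template $p$, the assignment $q+t$ is then consistent and MAP, but not exact.

The potentials, messages and beliefs depend on the template only through its edge lengths. Hence no choice of $f$, stopping time, or tie-breaking rule based on them makes Theorem 8 of [1] true for all templates in general position. The rule in (c) avoids this obstruction because it also uses the relative orientations of the template's triangles.

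The example also locates the gap in the rigidity proof of [1]. That proof assumes that a chain of triangles with fixed endpoints has only one other placement, its mirror image. A chain can also fold along several of its shared sides at once. Here $q$ arises from $p$ by folding along the four vertical sides.

## 5 Conclusions

The noiseless guarantee for cyclic belief propagation rests on the invariant (5): a perfect match keeps the largest possible value in every message. An unambiguous output must therefore be that match. This needs no auxiliary model, no single-loop theory, no bound on the dynamic range, and no rigidity. When beliefs are tied, a telescoping product shows that every MAP assignment is exact for almost every template. The exceptions include templates in general position, and handling them requires information beyond the potentials.
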